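# Worst-Case Risk of Cascading Collisions in Delayed Platoons with Limited Communication Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest risk of a cascading collision, over all sets of existing collisions, in the platoon model of Liu, Somarakis and Motee: undirected links with nonnegative weights, a uniform delay $\tau$, and noise of magnitude $g$. Suppose that $N\ge200p$ consecutive vehicles have no link longer than $p$ positions. We prove that the risk is then at least $(N/200p)^2-c$, where $c$ is the offset in its definition. This holds for every stabilizing choice of weights and every noise level. For small noise, an explicit graph of range $p$ on $n\ge4p$ vehicles attains the order $(n/p)^2$. Now fix the product $\beta\tau\in(0,1)$ of position gain and delay, and a sufficiently small ratio $\vartheta=\kappa_\varepsilon g\tau^{3/2}/r$ of noise to target spacing. For large $n$, the least range that keeps the risk finite is then $\Theta(n\sqrt\vartheta)$, and $O(\vartheta^{-1}\log^3n)$ links per vehicle suffice at a range of this order.

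## I. Introduction

Noise and communication delay make the distances in a platoon fluctuate, and the feedback network couples these fluctuations. A collision of one pair therefore changes the distribution of the other distances. Liu, Somarakis and Motee [1], building on [2], [3], measure this effect by a conditional Average Value-at-Risk (AV@R). They ask how small the communication graph can make it.

Their lower estimate [1, Theorem 5] concerns one existing collision and a Laplacian spectrum in a fixed compact set. They identify multiple collisions as a difficulty for their method. The estimate does not depend on the platoon size, and for their value $c=1.1$ it is zero at small noise.

Related bounds cover distributional ambiguity [4], first-order networks [5], and the entropic risk of a single collision [6]. These also condition on at most one failure. Limits of local feedback are known for variance [7] and for the stability of high-order consensus, where sublinear neighborhoods can suffice [8]. To our knowledge, the best achievable risk under multiple collisions has not been determined, even in order of magnitude.

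*Contributions:* We determine this order for graphs of limited range.

- Theorem 1 shows that one long stretch of vehicles with short links forces a large risk, whatever the rest of the stable graph looks like. Its constants are absolute.
- Theorem 2 gives graphs that match the order of this bound at small noise. Corollary 1 deduces that, at a fixed small noise level and positive delay, finite risk in long platoons needs a range proportional to $n$, but only polylogarithmic degree.
- Theorem 3 sharpens the constant when the delay has little effect. It is exact for delay-free path graphs as the noise vanishes.

Several tools are classical. Lemma 1 uses the residue method of Walton and Marshall [11]. Lemma 2 is a quantitative, finite form of a variational argument of Ninomiya [9], and its positivity condition is the "$n$-step" property of [10]. The construction starts from the square root of the discrete Laplacian [12]. All proofs are in the Appendix.

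## II. Preliminaries

Graphs on $\{1,\dots,n\}$ are connected and undirected, with weights $k_{uv}\ge0$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\boldsymbol q_i$. A link $\{u,v\}$ has *length* $|u-v|$. The *range* of a graph is the largest length of a link.

Let $(Dy)_j=y_{j+1}-y_j$ and $T=DD^T$, and let $\Pi$ be the projection onto $\mathbf 1^\perp$. Summation by parts gives
$$f^Ty=\sum_j\Big(\sum_{v>j}f_v\Big)(Dy)_j\qquad\text{for }f\perp\mathbf 1.\tag{1}$$
For a matrix $M$, let $\|M\|_\infty$ be its largest absolute row sum. Its *slack* is
$$\operatorname{sl}(M)=\inf_j\Big(M_{jj}-\sum_{i\ne j}|M_{ji}|\Big).$$
The slack is superadditive and is at least $-\|M\|_\infty$.

## III. Problem Statement

The positions and velocities of the vehicles satisfy
$$d\boldsymbol x_t=\boldsymbol v_t\,dt,\qquad d\boldsymbol v_t=-L\boldsymbol v_{t-\tau}\,dt-\beta L(\boldsymbol x_{t-\tau}-\boldsymbol r)\,dt+g\,d\boldsymbol\xi_t.\tag{2}$$
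Here $\boldsymbol r=[r,2r,\dots,nr]^T$, the parameters $r,\beta,g$ are positive, $\tau\ge0$, and $\boldsymbol\xi_t$ is a standard Brownian motion in $\mathbb R^n$. The $j$'th pair consists of vehicles $j$ and $j+1$, and $\bar d_j$ is its steady-state distance.

The graph is chosen before the locations of the collisions are known. The *problem* is to minimize, over graphs of range at most $p$, the largest risk at a pair $j$ given $\bar{\boldsymbol d}_{\mathcal I}=\mathbf 0$. The largest risk is taken over all sets $\mathcal I$ and all $j\notin\mathcal I$.

## IV. Preliminary Results

### A. Stability and Steady-State Statistics

We use two facts from [1], [2]. Put $b=\beta\tau$. First, for $\tau>0$ the noiseless platoon is stable if and only if $b<1$ and $\lambda_n<\lambda_c$, where
$$\lambda_c=\frac{a\sin a}{\tau},\qquad a\cot a=b,\qquad a\in(0,\pi/2).$$
We call such graphs *stable*. For $\tau=0$ we set $\lambda_c=\infty$.

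Second, for a stable graph, $\Pi(\boldsymbol x_t-\boldsymbol r)$ converges in law to a centered Gaussian vector $\bar{\boldsymbol y}$. Its covariance is $g^2\sum_{i\ge2}\phi(\lambda_i)\boldsymbol q_i\boldsymbol q_i^T$, where
$$\phi(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|Q(\mathrm i\omega)|^2},\qquad Q(s)=s^2+\lambda(s+\beta)e^{-s\tau}.$$

Thus $\bar{\boldsymbol d}=r\mathbf 1+D\bar{\boldsymbol y}\sim\mathcal N(r\mathbf 1,\Sigma)$ with $\Sigma\succ0$. Define
$$\chi(\lambda)=\lambda^2\phi(\lambda),\qquad \chi_0=\frac1{2\beta(1-b)}.$$
If $L=D^TCD$, then $DL=TCD$. Hence $\Sigma=g^2\phi(TC)T$ and
$$\Sigma^{-1}=g^{-2}\,CTC\,\chi(TC)^{-1}.\tag{3}$$

**Lemma 1.** *Write $\lambda\in(0,\lambda_c)$ as $\beta\sin\alpha\tan\alpha$ with $\alpha\in(0,\pi/2)$. Put $\theta_1=\alpha-b\tan\alpha$ and $\theta_2=\operatorname{artanh}(\sin\alpha)-b\sin\alpha$. Then*
$$\chi(\lambda)=\frac{\sin\alpha}{2\beta(1+\cos^2\alpha)}\Big(\cos\alpha\cot\frac{\theta_1}2+\tanh\frac{\theta_2}2\Big).\tag{4}$$
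*The function $\chi$ extends analytically to $\lambda=0$ with value $\chi_0$, and it is constant if $\tau=0$. Moreover,*
$$\frac{\chi_0}{\pi}\le\chi(\lambda)\le\frac54\,\frac{\chi_0}{1-\lambda/\lambda_c},\qquad\phi(\lambda)\ge\frac{\tau^3}4.\tag{5}$$

### B. Risk Measures

Given $\bar{\boldsymbol d}_{\mathcal I}=\mathbf 0$, the distance $\bar d_j$ is normal with mean and variance
$$\tilde\mu=r\big(1-\Sigma_{j\mathcal I}\Sigma_{\mathcal I\mathcal I}^{-1}\mathbf 1\big),\qquad\tilde\sigma^2=\Sigma_{jj}-\Sigma_{j\mathcal I}\Sigma_{\mathcal I\mathcal I}^{-1}\Sigma_{\mathcal Ij}.$$
Equivalently, with $J=\mathcal I\cup\{j\}$,
$$\tilde\sigma^{-2}=(\Sigma_{JJ}^{-1})_{jj},\qquad\tilde\mu=r\tilde\sigma^2\,(\Sigma_{JJ}^{-1}\mathbf 1)_j.\tag{6}$$

The mean of the lower $\varepsilon$-tail of this law is
$$\mathfrak A^{\mathcal I,j}_\varepsilon=\tilde\mu-\kappa_\varepsilon\tilde\sigma,\qquad\kappa_\varepsilon=\frac{\exp\big(-[\operatorname{erf}^{-1}(2\varepsilon-1)]^2\big)}{\sqrt{2\pi}\,\varepsilon}.$$
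For a fixed $c\ge1$, the risk of cascading collision in [1] is
$$\mathcal A^{\mathcal I,j}_\varepsilon=\begin{cases}\max\{0,\ r/\mathfrak A^{\mathcal I,j}_\varepsilon-c\}&\text{if }\mathfrak A^{\mathcal I,j}_\varepsilon>0,\\ \infty&\text{otherwise.}\end{cases}$$
We write $\mathfrak A^*_\varepsilon=\min\mathfrak A^{\mathcal I,j}_\varepsilon$ and $\mathcal A^*_\varepsilon=\max\mathcal A^{\mathcal I,j}_\varepsilon$. Both run over all $\mathcal I$, including the empty set, and all $j\notin\mathcal I$.

## V. Risk under Multiple Existing Collisions

There are exponentially many sets $\mathcal I$, each with its own matrix inverse. The next lemma shows that a single correlation is enough to certify that a harmful set exists.

**Lemma 2.** *Let $\mathcal B_1,\mathcal B_2$ be disjoint sets of pairs. Suppose that a nonnegative combination of the distances in $\mathcal B_1$ has correlation $\rho>0$ with a nonnegative combination of those in $\mathcal B_2$. Then, for some $l\in\{1,2\}$ and some nonempty $\mathcal I\subseteq\mathcal B_l$, one of the following holds:*

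*(i) $\tilde\mu\le0$ at some $j\in\mathcal B_l\setminus\mathcal I$;*

*(ii) $\tilde\mu\le(1-\rho)r$ at some $j\in\mathcal B_{3-l}$.*

To estimate $\rho$, let $V_+$ and $V_-$ be the variances of the sum and the difference of the two combinations. If $V_-<V_+$, the arithmetic–geometric mean inequality gives
$$\rho\ge\frac{V_+-V_-}{V_++V_-}\ge1-\frac{2V_-}{V_+}.\tag{7}$$

In the other direction, diagonal dominance of $\Sigma^{-1}$ controls all sets $\mathcal I$ at once.

**Lemma 3.** *Suppose that $\operatorname{sl}(\Sigma^{-1})\ge s>0$ and $\|\Sigma^{-1}\|_\infty\le S$. Then $\mathfrak A^*_\varepsilon\ge rs/S-\kappa_\varepsilon/\sqrt S$, provided that the right-hand side is positive.*

## VI. Range-Induced Fundamental Limits on the Risk

### A. A Lower Bound for All Stable Weights

**Theorem 1.** *Suppose that the graph is stable, and that there are $N$ consecutive vehicles all of whose links have length at most $p$. Let $h\ge1$ be an integer such that $48hp\le N$ and $\delta:=510\,p/(hN)<1$. Then there are a nonempty set $\mathcal I$ of at most $6hp$ pairs and a pair $j\notin\mathcal I$ with*
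$$\mathfrak A^{\mathcal I,j}_\varepsilon\le\max\Big\{0,\ \delta r-\kappa_\varepsilon g\sqrt{\tau^3/2}\Big\}.\tag{8}$$
*In particular, if $N\ge200p$, then*
$$\mathfrak A^*_\varepsilon\le\max\Big\{0,\ \Big(\frac{200p}N\Big)^2r-\kappa_\varepsilon g\sqrt{\tau^3/2}\Big\},\qquad\mathcal A^*_\varepsilon\ge\Big(\frac N{200p}\Big)^2-c.\tag{9}$$

The vehicles outside the stretch may have arbitrary links, including links that pass over it. For $N>510p$, the case $h=1$ shows that $6p$ collisions already force a risk of at least $N/(510p)-c$.

The proof considers the position feedback transmitted across a cut of the platoon. This is a nonnegative combination of the distances near the cut. It changes little from one cut to the next, so sums over alternate cuts are highly correlated and Lemma 2 applies.

**Remark 1.** If the vehicles have different noise magnitudes, the covariance of $\bar{\boldsymbol y}$ lies, in the semidefinite order, between those for $g_{\min}$ and $g_{\max}$. The same proof then gives (8) with $g$ replaced by $g_{\min}$ and $\delta$ replaced throughout by $\delta\,g_{\max}^2/g_{\min}^2$.

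### B. Graphs That Attain the Order of the Bound

**Theorem 2.** *Let $b=\beta\tau\in(0,1)$. There is a constant $K$, depending only on $b$, with the following property. For all integers $1\le p\le n/4$ there is a stable graph of range at most $p$, with at most $K(n/p)^2\log^3(2p)$ links per vehicle, for which*
$$\mathfrak A^*_\varepsilon\ge2^{-16}\Big(\frac pn\Big)^2r-K\kappa_\varepsilon g\tau^{3/2}\Big(1+\frac{n^2\log^2(2p)}{p^3}\Big)\tag{10}$$
*whenever the right-hand side is positive. The graph does not depend on $g$, $r$ or $\varepsilon$.*

For $p\ge(n\log n)^{2/3}$, both terms of (10) have the same order as the corresponding terms of (9) with $N=n$.

The weights in the construction decay as the inverse square of the link length. Links of length exactly $p$ receive an extra weight that is concave along the platoon. Links of similar length are then merged to reduce the degree.

### C. Best Achievable Risk and Least Communication Range

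**Corollary 1.** *Fix $b\in(0,1)$ and let $\vartheta=\kappa_\varepsilon g\tau^{3/2}/r$.*

*(i) Let $n\ge200p$. The infimum of $\mathcal A^*_\varepsilon$ over stable graphs of range at most $p$ is at least $(n/200p)^2-c$. It is at most $2^{17}(n/p)^2$ when $\vartheta$ is small enough in terms of $n,p,b$.*

*(ii) There are $\vartheta_0,K'>0$, depending only on $b$, such that the following holds for $\vartheta\le\vartheta_0$ and $n\ge n_0(\vartheta,b)$. The least range $p^*$ of a stable graph with $\mathcal A^*_\varepsilon<\infty$ satisfies*
$$\frac{n\sqrt\vartheta}{240}\le p^*\le K'n\sqrt\vartheta.$$
*The upper bound is achieved with at most $K'\vartheta^{-1}\log^3n$ links per vehicle.*

The constants in Theorem 1 are large. The next result replaces them with a spectral ratio, which equals one when $\tau=0$.

**Theorem 3.** *Consider a stable graph of range at most $p$ on $n=h(2p-1)$ vehicles, where $h\ge3$ is an integer. Let $\Theta=\max_{i\ge2}\chi(\lambda_i)/\min_{i\ge2}\chi(\lambda_i)$. Then*
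$$\min_{\mathcal I,j}\tilde\mu\le\Theta\Big(1-\cos\frac\pi h\Big)r.$$
*For $p=1$ and $\tau=0$, equality holds for the weights $k_{j,j+1}=\sin(\pi j/n)$.*

## VII. Case Studies

We apply the bounds to three graph families studied in [1].

*Path graph.* Let $\tau=0$, $n=20$ and $c=1.1$. By Theorem 3, every weighted path has $\mathcal A^*_\varepsilon\ge(1-\cos\frac\pi{20})^{-1}-1.1\approx80.1$. The sine weights approach this value as $g\to0$.

*$p$-cycle graph.* Only the first $p$ and the last $p$ vehicles have links longer than $p$. Theorem 1 applies with $N=n-2p$, so closing the ring leaves a lower bound of order $(n/p)^2$.

*Adding links.* Add $q$ arbitrary links to a path and choose any stabilizing weights. At least $(n-2q)/(2q+1)$ consecutive vehicles are untouched by the new links. By (9) with $p=1$, keeping $\mathcal A^*_\varepsilon$ bounded as $n$ grows requires $q=\Omega(n)$.

## VIII. Conclusion and Discussion

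For large $n/p$ and small noise, the best worst-case risk at range $p$ has order $(n/p)^2$. At a fixed positive delay and noise level, every stable graph of range $o(n)$ has infinite worst-case risk once $n$ is large.

As in [1], the risk conditions on a steady-state snapshot. It does not account for the probability of that snapshot, and it does not model impacts. Our upper and lower constants are far apart, except for the delay-free path. We also do not know whether a bounded number of links per vehicle can replace the polylogarithmic degree in Corollary 1.

## Appendix

**Proof of Lemma 1:** Let $\omega=\beta\tan\alpha$ and $\sigma=\beta\sin\alpha$, and put
$$R(s)=\frac{2s^2}{Q(s)}-1,\qquad E(s)=s^4+\lambda^2s^2-\lambda^2\beta^2=(s^2+\omega^2)(s^2-\sigma^2).$$
Direct expansion gives
$$\frac1{Q(s)Q(-s)}=\frac{R(s)+R(-s)}{2E(s)}.$$
Since $E$ is even, $\phi$ is the principal value of $\frac1{2\pi\mathrm i}\int R/E\,ds$ along the imaginary axis.

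By stability, $R$ is analytic and bounded in the closed right half-plane. We have $Q(\mathrm i\omega)=-\omega^2(1-e^{\mathrm i\theta_1})$ and $Q(\sigma)=\sigma^2(1+e^{\theta_2})$. Hence $R(\pm\mathrm i\omega)=\pm\mathrm i\cot(\theta_1/2)$ and $R(\sigma)=-\tanh(\theta_2/2)$. Closing the contour to the right, with half residues at $\pm\mathrm i\omega$, gives
$$\phi=\frac1{2(\omega^2+\sigma^2)}\Big(\frac{\cot(\theta_1/2)}\omega+\frac{\tanh(\theta_2/2)}\sigma\Big).$$
This is (4).

Near $\alpha=0$, both (4) and $\lambda=\beta\alpha^2+\cdots$ are analytic functions of $\alpha^2$. So $\chi$ is analytic at $\lambda=0$, where its value is $\chi_0$.

Put $t=\cos\alpha$ and $z=\operatorname{artanh}(\sin\alpha)$. Then
$$\sin\alpha\cot(\alpha/2)=1+t,\qquad\sin\alpha\tanh(z/2)=1-t.$$
For $b=0$ these identities give $\chi\equiv\chi_0$. Now let $b>0$, so that $\alpha<a$, and put $\psi(\alpha)=\tan\alpha/\alpha-1$. Then $\theta_1/\alpha=(1-b)(1-\psi(\alpha)/\psi(a))$. The ratio
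$$\frac{\psi(\alpha)}{\sin\alpha\tan\alpha}=\frac\alpha{\sin\alpha}\sum_{k\ge1}\frac2{k^2\pi^2-\alpha^2}$$
is increasing, so $\psi(\alpha)/\psi(a)\le\lambda/\lambda_c$. With $\varsigma=(1-b)(1-\lambda/\lambda_c)$ we obtain
$$\varsigma\alpha\le\theta_1\le(1-b)\alpha,\qquad(1-b)z\le\theta_2\le z.$$

Using $\cot x\le1/x$ in (4) gives
$$2\beta\chi\le\frac{2t/\varsigma+1-t}{1+t^2}\le\frac{1+t}{\varsigma(1+t^2)}\le\frac5{4\varsigma},$$
which is the upper bound in (5). Since $x\cot x$ is decreasing and $\tanh$ is concave,
$$\frac\chi{\chi_0}\ge\frac{t(1+t)+(1-b)^2(1-t)}{1+t^2}\ge1-(1-t)\min\{1,2b\}.$$
Now $b<\alpha\cot\alpha\le\pi t/2$, and $(1-t)\min\{1,\pi t\}\le1-1/\pi$. This proves the lower bound.

Finally, $\chi_0\ge2\tau$ and $\lambda<\pi/(2\tau)$ give $\phi\ge8\tau^3/\pi^3\ge\tau^3/4$. $\square$

**Proof of Lemma 2:** For a set $J$ of pairs, let $\nu^J$ equal $\Sigma_{JJ}^{-1}\mathbf 1$ on $J$ and zero elsewhere. The conditional mean for $(\mathcal I,j)$ is $r(1-(\Sigma\nu^{\mathcal I})_j)$. Assume that (i) never holds. By (6), $\nu^J$ is then positive on $J$ for every $J\subseteq\mathcal B_l$ and both $l$.

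*Claim.* If $\nu\ge0$ has support $J\subseteq\mathcal B_l$ and $\Sigma\nu\le1$ on $J$, then $\nu$ is a convex combination of the vectors $\nu^{\mathcal I}$ with $\mathcal I\subseteq J$.

We use induction on $|J|$, the empty case being trivial. Let $t=\min_{i\in J}\nu_i/\nu^J_i$. Since
$$\mathbf 1^T\nu=(\nu^J)^T\Sigma\nu\le\mathbf 1^T\nu^J,$$
either $\nu=\nu^J$ or $t<1$. In the second case, $(\nu-t\nu^J)/(1-t)$ satisfies the hypotheses and has smaller support. This proves the claim.

Now maximize $a_1^T\Sigma a_2$ over vectors $a_l\ge0$ supported in $\mathcal B_l$ with $a_l^T\Sigma a_l=1$. The maximum $\rho^*$ is at least $\rho$. Let $J_l$ be the support of the maximizer $a_l$, and put $M_l=\max_{i\in J_l}(\Sigma a_l)_i>0$. By symmetry, assume $M_1\le M_2$.

Stationarity in the coordinates $J_2$ gives $\Sigma a_1=\rho^*\Sigma a_2$ on $J_2$. At an index $j\in J_2$ attaining $M_2$, we therefore have $(\Sigma a_1)_j/M_1\ge\rho$. The claim applies to $a_1/M_1$. So $(\Sigma\nu^{\mathcal I})_j\ge\rho$ for some $\mathcal I\subseteq J_1$, which is nonempty because $\rho>0$. This is (ii). $\square$

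**Proof of Lemma 3:** The matrix $\Sigma_{JJ}^{-1}$ is obtained from $P=\Sigma^{-1}$ by successive Schur complements. Eliminating an index $k$ replaces $P_{ji}$ by $P_{ji}-P_{jk}P_{ki}/P_{kk}$. This removes the entry $P_{jk}$ from row $j$. It changes the other entries of that row by at most $|P_{jk}|$ in total, because row $k$ is diagonally dominant. So the slack does not decrease, and the diagonal entries do not increase.

By (6), $\tilde\sigma\ge S^{-1/2}$ and $\tilde\mu\ge rs\tilde\sigma^2$. The function $x(rsx-\kappa_\varepsilon)$ is increasing for $x\ge S^{-1/2}$ if it is positive at $S^{-1/2}$. The result follows. $\square$

**Proof of Theorem 1:** Shift the labels so that the stretch is $\mathcal W=\{1,\dots,N\}$. Put $A=I-L/\lambda_c$. Since $L_{vv}\le\lambda_n<\lambda_c$, the matrix $A$ is nonnegative and doubly stochastic. For every vector $\eta$,
$$\operatorname{Var}\big((AL\eta)^T\bar{\boldsymbol y}\big)=g^2\sum_{i\ge2}\chi(\lambda_i)\Big(1-\frac{\lambda_i}{\lambda_c}\Big)^2(\boldsymbol q_i^T\eta)^2.$$
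So (5) gives
$$\frac{g^2\chi_0}\pi\|\Pi A\eta\|_2^2\le\operatorname{Var}\big((AL\eta)^T\bar{\boldsymbol y}\big)\le\frac{5g^2\chi_0}4\|\eta\|_2^2.\tag{11}$$

*Step 1: Local nonnegative combinations.* Let $z$ be an integer such that every $v$ with $|v-z|<3p$ lies in $\mathcal W$. Let $\eta_z$ be $0$ for $v\le z-p$ and $1$ for $v\ge z+p$, with $(L\eta_z)_v=0$ in between. By connectedness and the maximum principle, $\eta_z$ exists and takes values in $[0,1]$.

Consider a link across which $\eta_z$ changes. If it has an endpoint in $\mathcal W$, then both endpoints satisfy $|v-z|<2p$. Otherwise it passes over all of $\mathcal W$, and its contribution to $L\eta_z$ does not depend on $z$. Hence
$$L\eta_z=f_z+f_\infty,$$
where $f_\infty$ does not depend on $z$, and $f_z\perp\mathbf 1$ is the restriction of $L\eta_z$ to $|v-z|<2p$.

The vector $f_z$ is nonpositive for $v\le z-p$, nonnegative for $v\ge z+p$, and zero in between. So $Af_z$ has sum zero, is supported in $|v-z|<3p$, is nonpositive for $v<z$, and is nonnegative for $v>z$. By (1),
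$$Y_z:=(Af_z)^T\bar{\boldsymbol y}$$
is a nonnegative combination of the variables $\bar d_j-r$ with $z-3p+1\le j\le z+3p-2$. Moreover,
$$\sum_zc_zY_z=\Big(AL\sum_zc_z\eta_z\Big)^T\bar{\boldsymbol y}\qquad\text{whenever }\sum_zc_z=0.\tag{12}$$

*Step 2: A sum with large variance.* Take the two groups of centers
$$z_l=(6l-3)p,\qquad z_l'=z_l+\lfloor N/2\rfloor,\qquad l=1,\dots,2h.$$
Let $\eta=\sum_l(\eta_{z_l}-\eta_{z_l'})$. The vector $L\eta$ vanishes at distance $2p$ or more from the centers. Therefore $A\eta=2h$ on $[12hp,\lfloor N/2\rfloor]$ and $A\eta=0$ on $[\lfloor N/2\rfloor+12hp,N]$. Each of these intervals contains at least $N/4$ vehicles, so $\|\Pi A\eta\|_2^2\ge h^2N/2$.

By (11) and (12), $\sum_lY_{z_l}-\sum_lY_{z_l'}$ has variance at least $g^2\chi_0h^2N/(2\pi)$. One of the two sums thus has variance
$$V_+\ge\frac{g^2\chi_0h^2N}{8\pi}.$$
From now on, $z_1,\dots,z_{2h}$ denotes that group.

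*Step 3: A difference with small variance.* Split this sum into its odd and even terms, $Y_{\rm odd}+Y_{\rm even}$. The vector $\sum_l(-1)^{l+1}\eta_{z_l}$ takes values in $[0,1]$ and has at most $8hp$ nonzero entries. By (11) and (12),
$$V_-=\operatorname{Var}(Y_{\rm odd}-Y_{\rm even})\le10g^2\chi_0hp.$$
By (7), the correlation of $Y_{\rm odd}$ and $Y_{\rm even}$ is at least $1-160\pi p/(hN)\ge1-\delta>0$.

*Step 4: Conclusion.* The supports $\mathcal B_1,\mathcal B_2$ of these two combinations have at most $6hp$ pairs each. They are disjoint, and no pair of one is adjacent to a pair of the other. Apply Lemma 2.

In case (i), $\mathfrak A^{\mathcal I,j}_\varepsilon\le0$. In case (ii), $\tilde\mu\le\delta r$ and $T_{j\mathcal I}=0$. Since $\Sigma\succeq\frac14g^2\tau^3T$ by (5),
$$\tilde\sigma^2=\min_{\operatorname{supp}u\subseteq\mathcal I}(\boldsymbol e_j-u)^T\Sigma(\boldsymbol e_j-u)\ge\tfrac14g^2\tau^3T_{jj}=\tfrac12g^2\tau^3.$$
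This proves (8).

If $N\ge200p$, take $h=\lfloor N/(48p)\rfloor\ge N/(60p)$. Then $\delta\le30600(p/N)^2<1$, and (9) follows. $\square$

**Proof of Theorem 2:** We construct a graph on the infinite line, fold it onto the platoon, and apply Lemma 3.

*Step 1: Folding.* Place the vehicles at $\frac12,\frac32,\dots,n-\frac12$, so that pair $j$ sits at the integer $j$. Extend vehicle vectors to $\mathbb Z+\frac12$ evenly about $0$ and $n$. Extend pair vectors to $\mathbb Z$ oddly about $0$ and $n$. The operators $(\hat Dy)_j=y_{j+1/2}-y_{j-1/2}$, $\hat D^T$ and $\hat T=\hat D\hat D^T$ then restrict to $D$, $D^T$ and $T$.

Let $\hat k_{uv}\ge0$ be weights of range at most $p$ on $\mathbb Z+\frac12$ that are invariant under both reflections. Their Laplacian is $\hat D^T\hat C\hat D$, where
$$\hat C_{ij}=\sum_{u<\min(i,j),\ v>\max(i,j)}\hat k_{uv}.$$
On even sequences it restricts to $D^TCD$, where $C$ is the restriction of $\hat C$ to odd sequences. This is the Laplacian of the *folded* graph, whose weight $k_{uv}$ is the sum of $\hat k_{uv'}$ over all images $v'$ of $v$. Folding increases neither range nor degree.

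Restricting a reflection-invariant matrix to odd sequences deletes the columns indexed by $n\mathbb Z$ and combines the others with signs. Restriction therefore does not increase $\|\cdot\|_\infty$ and does not decrease the slack of any row. It also respects products.

*Step 2: The basic weights.* Let $\omega(t)=\max\{0,1-|t|/p\}$ and $W(t)=\omega(t)/t$. On $[0,n]$ let
$$m(x)=\frac14+2^{-9}\,\frac{x(n-x)}{n^2},$$
and extend $m$ evenly about $0$ and $n$. Then $\frac14\le m\le\frac12$, and $m$ has Lipschitz constant $2^{-9}/n$. For $\ell=|u-v|\ge1$ define
$$\hat k_{uv}=W(\ell-\tfrac12)-W(\ell+\tfrac12)+\frac{\mathbb 1_{\{\ell=p\}}}p\,m\Big(\frac{u+v}2\Big).\tag{13}$$

Put $V=\hat D^T\hat C$ and $\hat P=\hat C\hat T\hat C=V^TV$. The entry $V_{vj}$ equals $\sum_{u<j}\hat k_{uv}$ for $v>j$, and $-\sum_{u>j}\hat k_{uv}$ for $v<j$. Telescoping gives $V=H+B/p$, where
$$H_{vj}=W(v-j),\qquad B_{vj}=\begin{cases}m(v-p/2)&\text{if }0<v-j<p,\\-m(v+p/2)&\text{if }-p<v-j<0,\\0&\text{otherwise.}\end{cases}$$
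In particular $|V_{vj}|\le1/|v-j|$, so $\hat P_{jj}\le\pi^2$.

*Step 3: Off-diagonal entries.* Clearly $\hat P_{ij}=0$ for $|i-j|\ge2p$. We claim that
$$\hat P_{ij}\le-\frac{2p-x}{16p^2}\qquad\text{for }1\le x:=j-i<2p.\tag{14}$$
If $x\ge p$, the columns $V_i$ and $V_j$ overlap in $2p-x$ entries. There they have opposite signs and absolute values at least $1/(4p)$. This gives (14).

Let $x<p$. Below, $t$ runs over half-integers, and $S_x=\sum_{t>x}W(t)$. The identity $\frac1{t(t+x)}=\frac1x\big(\frac1t-\frac1{t+x}\big)$ and the evenness of $\omega$ give
$$H_i^TH_j=-\frac2x\sum_{0<t<p}W(t)\,[\omega(x-t)-\omega(x+t)].$$
The bracket is at least $\min\{t,x\}/p$, and $\sum_{0<t<x}\omega(t)\ge x/2$. Hence $H_i^TH_j\le-(1+2S_x)/p$. Next,
$$B_i^TH_j=\sum_{0<t<p}W(t)\,[B_{j+t,i}-B_{j-t,i}].$$
This bracket is at most $2^{-8}t/n$ for $t<x$, and at most $1$ for $t>x$. So $B_i^TH_j\le\frac18+S_x$. By symmetry, the same bound holds for $H_i^TB_j$. Finally, $B_i^TB_j\le p/2$. Adding the four terms gives $\hat P_{ij}\le-1/(4p)$, which implies (14).

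*Step 4: The slack after folding.* By (14), the slack of row $j$ of $\hat P$ is its row sum $(\hat C\hat DV\mathbf 1)_j$. We have
$$(V\mathbf 1)_v=m(v-p/2)-m(v+p/2).$$
Row $j$ of $\hat C$ is nonnegative and supported in $|i-j|\le p-1$. Its sum is $\sum_{u<j<v}(v-u)\hat k_{uv}$. This sum lies in $[p/4,2p]$, since $W(\ell-\frac12)-W(\ell+\frac12)\le1/(\ell^2-\frac14)$.

Also $|(\hat DV\mathbf 1)_i|\le2^{-8}/n$ for every $i$. So all row sums of $\hat P$ are at most $2^{-9}$ in absolute value, and $\|\hat P\|_\infty\le2\pi^2+2^{-9}<20$.

Suppose that $\min\{j,n-j\}\ge(3p-1)/2$. Then only values of $m$ on $[0,n]$ enter row $j$, and $(\hat DV\mathbf 1)_i=2^{-8}p/n^2$ for $|i-j|\le p-1$. The slack of this row is at least $2^{-10}(p/n)^2$.

Suppose instead that $1\le j<(3p-1)/2$. The other end of the platoon is symmetric. The row is supported in $(-n,n)$, so folding deletes column $0$ and subtracts column $-i$ from column $i$. Let $0\le i\le p/4$. By (14), the off-diagonal entries among $\hat P_{j,\pm i}$ are at most $-1/(64p)$. Each such $i$, including $i=j$, therefore increases the slack by at least $1/(64p)$. The folded row has slack at least $2^{-8}-2^{-9}$.

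Thus the restriction $P$ of $\hat P$ satisfies
$$\operatorname{sl}(P)\ge2^{-10}(p/n)^2,\qquad\|P\|_\infty<20.\tag{15}$$

*Step 5: Comparison with the Hilbert matrix.* Write $\ell_p=\log(2p)$. From here on, $O(\cdot)$ for matrices refers to $\|\cdot\|_\infty$, and the implied constants depend only on $b$.

Let $\mathcal H_{vj}=1/(v-j)$. Partial fractions give the classical identity $\mathcal H\mathcal H^T=\pi^2I$. The matrix $\Lambda=\hat D\mathcal H$ has entries $1/(\frac14-(i-j)^2)$. It is symmetric with zero row sums, and $\|\Lambda\|_\infty=8$. From $\Lambda=\mathcal H^T\hat D^T$ we get
$$\mathcal H\Lambda=\pi^2\hat D^T,\qquad\Lambda^2=\pi^2\hat T.$$
The absolute row and column sums of $\hat DH-\Lambda$ equal $4/p$, and those of $\hat DB$ are at most $3$. Hence
$$\|\hat DV-\Lambda\|_\infty\le7/p,\qquad\|(\hat DV)^T-\Lambda\|_\infty\le7/p.\tag{16}$$

Consider a row of $V-\mathcal H$ as a function $U(t)$ of $t=v-j$. It is constant on $(0,p)$ and on $(-p,0)$, it equals $-1/t$ for $|t|>p$, and $|U(t)|\le\min\{1/p,1/|t|\}$. Its total variation is at most $6/p$, so
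$$\|U(\cdot+\ell)-U\|_1\le6\ell/p.$$
For $\ell\ge p$, splitting the sum at $|t|=2\ell$ also gives the bound $O(\log2\ell)$. Summing these bounds against the weights $1/(\ell^2-\frac14)$ yields $(V-\mathcal H)\Lambda=O(\ell_p/p)$. Since $\|V^T\|_\infty=O(\ell_p)$, it follows that
$$\hat P\Lambda=\pi^2(\hat DV)^T+O(\ell_p^2/p)=\pi^2\Lambda+O(\ell_p^2/p).\tag{17}$$

*Step 6: The delay.* By Lemma 1, $X(z)=\chi_0/\chi(z/\tau)$ is analytic near $0$, depends only on $b$, and has $X(0)=1$.

Add a weight $w\in(0,1]$ to every link of length one in (13). Then multiply all weights by $\gamma w/\tau$, where $\gamma>0$ is a small constant depending only on $b$. With $V_1=V+w\hat D^T$, (16) gives $\|\hat DV_1\|_\infty\le19$. We require $20\gamma$ to be smaller than $\lambda_c\tau$ and than half the radius of convergence of $X$. The folded graph is then connected and stable. By (3),
$$\Sigma^{-1}=\frac{\gamma^2w^2}{g^2\tau^2\chi_0}\,M,\tag{18}$$
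where $M$ is the restriction of $\hat M=V_1^TV_1\,X(\gamma w\hat DV_1)$.

Put $Z=X(\gamma w(\Lambda+w\hat T))-I$. By (16),
$$V_1^TV_1=\hat P+2w\Lambda+w^2\hat T+O(w/p),\qquad X(\gamma w\hat DV_1)=I+Z+O(w/p).$$
Since $\hat T=\Lambda^2/\pi^2$, we can write $Z=\Lambda Z'$ with $Z'=O(w)$. Then (17) gives $\hat PZ=\pi^2Z+O(w\ell_p^2/p)$. Therefore
$$\hat M=\hat P+F+O(w\ell_p^2/p),\qquad F=2w\Lambda+w^2\hat T+(\pi^2I+2w\Lambda+w^2\hat T)Z.\tag{19}$$

The matrix $F$ is a convolution with zero row sums. For convolutions, let $|G|_*=\sup_x(1+x^2)|G_{0x}|$. Splitting a convolution sum according to which argument has modulus at least $|x|/2$ shows that $|GG'|_*\le K_0|G|_*|G'|_*$, with $K_0$ absolute.

Since $|\Lambda|_*$ and $|\hat T|_*$ are finite, the power series of $X$ shows that the last term of $F$ has $|\cdot|_*$-norm $O(\gamma w)$ as $\gamma\to0$. Fix $\gamma$ so small that this norm is at most $w$. For $x\ne0$ we then have
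$$F_{0x}\le-\frac{2w}{x^2}+\frac w{1+x^2}<0.$$
Hence $\operatorname{sl}(F)=0$.

*Step 7: Reducing the degree.* Let $0<\zeta<\frac12$. In (13), round each positive value of $W$ down to an integer power of $1-\zeta$. The rounded sequence is nonincreasing, so the weights stay nonnegative. The positive values of $W$ at half-integers lie in $[1/(2p^2),2]$. So only $O(\ell_p/\zeta)$ link lengths keep a nonzero weight.

Rounding changes $V_1$ and $V_1^T$ by $O(\zeta\ell_p)$. If $\zeta\ell_p$ is small, then $\|\hat DV_1\|_\infty\le20$ afterwards. The graph is still stable, (18) still holds, and $\hat M$ changes by $O(\zeta\ell_p^2)$. Choose
$$w=c_0\min\Big\{1,\frac{p^3}{n^2\ell_p^2}\Big\},\qquad\zeta=\frac{c_0\,p^2}{n^2\ell_p^2},$$
with $c_0=c_0(b)$ small enough. By (15) and (19), the final graph satisfies
$$\operatorname{sl}(M)\ge2^{-11}(p/n)^2,\qquad\|M\|_\infty\le32.$$
Its degree is $O(n^2\ell_p^3/p^2)$. Lemma 3, together with (18) and $\chi_0=\tau/(2b(1-b))$, gives (10). $\square$

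**Proof of Corollary 1:** Part (i) follows from (9) with $N=n$ and from (10).

For (ii), take $\vartheta_0\le1$. If $p<n\sqrt\vartheta/240$, then $n\ge200p$ and $(200p/n)^2<\vartheta/\sqrt2$. So (9) gives infinite risk.

Conversely, let $p=\lceil2^9n\sqrt{K\vartheta}\rceil$. For small $\vartheta_0$ and large $n$, we have $p\le n/4$ and $n^2\log^2(2p)\le p^3$. The right-hand side of (10) is then at least $2K\vartheta r>0$, and the degree is $O(\vartheta^{-1}\log^3n)$. $\square$

**Proof of Theorem 3:** Let $s_j$ be the indicator vector of $\{v>j\}$. By (1), $(Ls_j)^T\bar{\boldsymbol y}$ is a nonnegative combination of the variables $\bar d_i-r$ with $|i-j|\le p-1$. These supports are disjoint for $j=l(2p-1)$, $l=1,\dots,h-1$.

Give the $l$'th combination the weight $\sin(\pi l/h)$, and sum separately over even and odd $l$. The sum and the difference of the two resulting variables are $(L\eta_\pm)^T\bar{\boldsymbol y}$, where
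$$\eta_\pm=\sum_{l=1}^{h-1}(\pm1)^l\sin(\pi l/h)\,s_{l(2p-1)}.$$
Put $\theta=\pi/(2h)$. Up to additive constants, the values of $\eta_+$ and $\eta_-$ on the $l$'th block of $2p-1$ vehicles are
$$-\frac{\cos((2l-1)\theta)}{2\sin\theta}\qquad\text{and}\qquad(-1)^{l-1}\frac{\sin((2l-1)\theta)}{2\cos\theta}.$$
Thus $\|\Pi\eta_+\|_2^2=n/(8\sin^2\theta)$ and $\|\Pi\eta_-\|_2^2\le n/(8\cos^2\theta)$. It follows that $V_-/V_+\le\Theta\tan^2\theta$, and hence
$$\frac{2V_-}{V_++V_-}\le2\Theta\sin^2\theta=\Theta\Big(1-\cos\frac\pi h\Big).$$
If the right-hand side is less than one, (7) and Lemma 2 prove the bound. Otherwise $\mathcal I=\emptyset$ proves it.

For the sine weights and $\tau=0$, (3) shows that $\Sigma^{-1}$ is proportional to $CTC$, with $C=\operatorname{diag}(\sin(\pi j/n))$. Let $u=\Sigma\nu^{\mathcal I}$, as in the proof of Lemma 2. Then $u=1$ on $\mathcal I$. For $j\notin\mathcal I$,
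$$2u_j\sin\frac{\pi j}n=u_{j-1}\sin\frac{\pi(j-1)}n+u_{j+1}\sin\frac{\pi(j+1)}n,$$
so $|u_j|\le\cos(\pi/n)\|u\|_\infty$. This forces $\|u\|_\infty\le1$. Hence $\tilde\mu=r(1-u_j)\ge(1-\cos(\pi/n))r$ for all $\mathcal I$ and $j\notin\mathcal I$. $\square$
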